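\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfU}{\mathsf{U}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmj}{\mathrm{j}}
\newcommand{\rmk}{\mathrm{k}}

\title{\bf Quaternionic DPPs have no small Clifford loaders}
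\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real or complex $n\times r$ matrix with orthonormal columns defines a projection determinantal point process (DPP). Clifford loaders sample it exactly on $n$ qubits, in one pass over the columns. Fanuel and Bardenet (2025) asked for analogous loaders for quaternionic DPPs. We show that there are none, even if a loader may be any quantum channel that depends on one column. Exact sampling is impossible on any finite number of qubits, already for $8\times4$ matrices and even with rejection. Our main result concerns approximate sampling. For $n\geq 2r$ and large $r$, a one-pass sampler with worst-case total variation error at most $1-1/\log r$ needs $r^2/\log^{O(1)}r$ qubits. When $n=2r$, this is the cost of storing the matrix classically, up to logarithmic factors. If the sample must be drawn in a basis revealed after loading, with a small enough inverse polylogarithmic error, then $nr/\log^{O(1)}n$ qubits are needed for every $2\leq r\leq n/2$. In that task, two quaternionic fermions take exponentially more qubits than two complex ones. As a side result, we exhibit quaternionic DPPs on eight points whose correlations are no-signalling but out of reach of quantum mechanics.
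\end{abstract}

{\small\textbf{\textit{Keywords---}} Determinantal point processes, quaternions, quantum memory, sums of squares.}

\tableofcontents

\section{Introduction}

Let $\sfX$ be a real or complex $n\times r$ matrix with orthonormal columns. The projection determinantal point process (DPP) attached to $\sfX$ is the random subset $Y\subseteq\{1,\dots,n\}$ of cardinality $r$ with
\begin{equation}\label{eq:dpp}
\PP(Y=S)=|\det \sfX_{S:}|^2,
\end{equation}
where $\sfX_{S:}$ consists of the rows indexed by $S$. These laws describe the positions of free fermions \citep{Macchi}, which gives them very economical quantum samplers. \citet{KP} attach to each unit vector a unitary on $n$ qubits, its \emph{Clifford loader}. Applying the loaders of the $r$ columns to the vacuum and measuring all qubits yields \eqref{eq:dpp}. \citet{FB} showed that the same circuit, followed by a rejection step, also handles columns that are not orthogonal. Their preprocessing is cheap because each loader is computed from a single column. Only $n$ qubits are carried from one column to the next, although $\sfX$ has $nr$ entries. The resulting state can moreover be rotated by Givens gates \citep{KP,BFF}, so that it also serves to sample the DPP of $\sfW\sfX$ for an orthogonal matrix $\sfW$ chosen later.

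The law \eqref{eq:dpp} has a third version, over the quaternions $\HH$, in which $|\det|^2$ is replaced by the Study determinant \citep{KL}. Quaternionic DPPs go back to the work of \citet{Dyson} on random matrices, and they include the cycle-rooted spanning forests of a graph with an $\mathrm{SU}(2)$ connection \citep{Kenyon11}. Their probabilistic theory runs parallel to the real and complex ones. In their conclusion, \citet{FB} ask for Clifford loaders that sample them.

There are good reasons to expect a positive answer. A quaternionic quantum circuit is simulated by a complex one with a single extra qubit \citep{FS}. Furthermore, complex loaders on $2n$ qubits produce the superposition of two independent samples of any quaternionic projection DPP; see Remark~\ref{rem:two}. We show that the answer is nevertheless negative, by essentially the largest possible margin.

\subsection{Contributions}

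We let a loader be an arbitrary quantum channel that depends on one column, and we only count the qubits on which the loaders act. Our lower bounds thus assume nothing about gates, running time or anticommutation relations. Errors are measured in total variation, for the worst input. To our knowledge, these are the first lower bounds for quantum samplers of quaternionic DPPs.

\paragraph{Exact loaders do not exist.}
No finite number of qubits suffices to sample exactly from all $8\times4$ quaternionic matrices with orthonormal columns. This remains true with rejection and with any fixed number of passes over the columns (Theorem~\ref{thm:exact}).

\paragraph{Approximate loaders need quadratic memory.}
Our main result is Theorem~\ref{thm:main}. For $n\geq2r$ and large $r$, a one-pass sampler with error at most $1-1/\log r$ needs
\[
r^2/\log^{O(1)}r \quad\text{qubits}.
\]
For $n=2r$, real and complex DPPs need $2r$ qubits, and writing down the whole matrix takes $O(r^2\log r)$ classical bits. The quadratic saving offered by quantum memory therefore shrinks to at most a polylogarithmic factor over $\HH$.

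\paragraph{An exponential gap for two particles.}
Suppose that the state must serve to sample the DPP of $\sfW\sfX$, where $\sfW$ is revealed after loading. For every $2\leq r\leq n/2$ and a small enough inverse polylogarithmic error, this requires $nr/\log^{O(1)}n$ qubits (Theorem~\ref{thm:rot}). The bound is again tight up to logarithmic factors, while $\lceil\log_2\binom nr\rceil$ qubits suffice over $\mathbb{C}$. For $r=2$ and error $1/n$, a polynomial lower bound holds even if the holders of $\sfX$ and $\sfW$ may interact. Bounds of this kind are known against \emph{classical} simulations of a quantum state \citep{Montanaro}. Here it is the quantum simulation that is expensive.

\paragraph{DPPs with post-quantum correlations.}
Split eight points between two parties, and let each party rotate its own coordinates by a quaternionic unitary. We obtain no-signalling correlations that stay at a positive distance from all quantum correlations (Theorem~\ref{thm:bell}). \citet{McKague} found post-quantum correlations in a different quaternionic model, in which the operations of distant parties do not commute. In ours they do.

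\paragraph{Methods and their origin.}
The obstruction is that the $2\times2$ Study determinant is nonnegative without being a sum of squares, a known fact \citep{GT}. The exact result follows from it by the generic smoothness method of \citet{Scheiderer} and \citet{Fawzi}. For the approximate results, we use the link between quantum communication and positive semidefinite factorizations \citep{FMPTW}, and the strategy of \citet{LRS}: a pseudo-density, a low-degree substitute for the factorization, and a random restriction. As it stands, that strategy gives a number of qubits that is a small power of the input length. We reach a nearly linear bound by using the normalization of the final measurement, which lets us work with windows of polylogarithmic size. The other new ingredients are a pseudo-density for the Study determinant, and DPPs whose samples probe a random window of a matrix. Our random partitions are inspired by the hidden matching problem \citep{BJK}.

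\subsection{Notations}

Matrices with orthonormal columns are written in \emph{sans serif}. We write $M^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\preceq$ for the positive semidefinite order. Scalars act on $\HH^n$ on the right. The letters $c,C$ denote positive absolute constants, which we do not try to optimize. The degree of a function of signs is that of its multilinear expansion. Hilbert spaces of protocols are finite-dimensional, except in Section~\ref{sec:bell}.

\section{Sampling a quaternionic DPP one column at a time}

In this section, we define the processes and the samplers, isolate the algebraic obstruction, and settle the case of exact sampling.

\subsection{Study determinant and quaternionic DPPs}

Write a quaternionic matrix as $M=M_1+M_2\rmj$ with $M_1,M_2$ complex, and set
\[
\chi(M)=\begin{bmatrix}M_1&M_2\\-\overline{M_2}&\overline{M_1}\end{bmatrix}.
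\]
The Study determinant of a square matrix is $\Sdet M=\det\chi(M)$. It is the product of the squared singular values of $M$, and it equals $|\det M|^2$ when $M$ is complex. It is multiplicative, and it factorizes over the diagonal blocks of a block triangular matrix; see \citet{Aslaksen}. For $X\in\HH^{n\times r}$, the Cauchy--Binet identity reads
\begin{equation}\label{eq:CB}
\sum_{|S|=r}\Sdet X_{S:}=\Sdet(X^*X)^{1/2}.
\end{equation}
Indeed, the left-hand side is the sum of the principal $r\times r$ Moore minors of $XX^*$, hence the product of its $r$ largest eigenvalues. When $X$ has rank $r$, we denote by $\DPP(X)$ the law
\[
\PP(Y=S)=\frac{\Sdet X_{S:}}{\Sdet(X^*X)^{1/2}},\qquad |S|=r.
\]
It only depends on the span of the columns of $X$, and it is the DPP whose kernel is the orthogonal projector onto this span \citep{KL}.

\begin{remark}[Two superposed samples are easy]\label{rem:two}
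For $z\in(0,\infty)^n$, \eqref{eq:CB} gives
\[
\det\big(\chi(\sfX)^*\Diag(z,z)\chi(\sfX)\big)=\Big(\sum_S\Sdet\sfX_{S:}\prod_{i\in S}z_i\Big)^2 .
\]
Hence a sample of the complex process $\DPP(\chi(\sfX))$, with the points $i$ and $n+i$ identified, is distributed as the multiset union of two independent samples of $\DPP(\sfX)$.
\end{remark}

Two constructions will be used repeatedly. For $Z\in\HH^{a\times b}$, let
\[
\sfU(Z)=\begin{bmatrix}I_b\\Z\end{bmatrix}(I_b+Z^*Z)^{-1/2},\qquad \Delta(Z)=\Sdet(I_b+Z^*Z)^{1/2}.
\]
By \eqref{eq:CB}, $\Delta$ is a polynomial in the real coordinates of $Z$. In terms of singular values, $\Delta(Z)=\prod_i(1+s_i^2)$, so that $1\leq\Delta(Z)\leq e^{\|Z\|^2}$. Next, if $\sfU$ and $\sfV$ have the same number of rows, then
\begin{equation}\label{eq:double}
\sfX(\sfU,\sfV)=\frac1{\sqrt2}\begin{bmatrix}\sfU&\sfV\\\sfU&-\sfV\end{bmatrix}
\end{equation}
has orthonormal columns. Its first columns only depend on $\sfU$, and its last columns only on $\sfV$.

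\subsection{Loaders and two-party protocols}

\begin{definition}
A \emph{loader scheme} on $m$ qubits consists of an initial state, a quantum channel $\mathcal{L}_j(x)$ on $m$ qubits for each $1\leq j\leq r$ and each unit vector $x\in\HH^n$, and a final measurement. On input $\sfX$, it applies $\mathcal{L}_1(\sfX_{:1}),\dots,\mathcal{L}_r(\sfX_{:r})$ in this order, measures, and outputs a subset. Its \emph{error} is the supremum over $\sfX$ of the total variation distance between the output and $\DPP(\sfX)$.
\end{definition}

Any classical information passed from one column to the next counts towards $m$. Over $\mathbb{R}$ or $\mathbb{C}$, the Clifford loaders $\sum_i(x_ic_i^*+\bar x_ic_i)$, where the $c_i$ are fermionic annihilation operators, form a scheme with $m=n$ and error zero.

Our bounds hold for the more general two-party protocols. We consider two tasks, in which Bob produces the output.
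\begin{itemize}
\item In the \emph{column task}, Alice holds the first $\lfloor r/2\rfloor$ columns of $\sfX\in\HH^{n\times r}$, Bob holds the others, and the target is $\DPP(\sfX)$.
\item In the \emph{rotation task}, Alice holds $\sfX\in\HH^{n\times r}$, Bob holds a real orthogonal $n\times n$ matrix $\sfW$, and the target is $\DPP(\sfW\sfX)$.
\end{itemize}

In a \emph{one-way protocol}, the parties may share any entangled state that does not depend on the inputs. Alice sends $m$ qubits, and Bob performs a measurement that depends on his input. A loader scheme is a special case. Let $\rho(x)$ be Bob's state after the message, when Alice's input is $x$. Its partial trace $\rho_B$ over the message does not depend on $x$, and $\rho(x)\preceq 2^m I\otimes\rho_B$. There is thus a density matrix $\sigma$ such that
\begin{equation}\label{eq:dom}
\rho(x)\preceq4^m\sigma\quad\text{for all }x.
\end{equation}

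In an \emph{interactive protocol}, the parties start from a product state and exchange $m$ qubits in total, in any fixed number of rounds. This covers loader schemes that make several passes. After purification, the final state is $\sum_{h=1}^{2^m}\alpha_h(x)\otimes\beta_h(y)$ for vectors of norm at most one, where $y$ is Bob's input \citep{Yao,Kremer}. Taking Gram matrices, we get positive semidefinite matrices of size $2^m$ with
\begin{equation}\label{eq:psd}
\PP(\text{output }S)=\Tr\big(A(x)B_S(y)\big),\quad \Tr A(x)\leq2^m,\quad\sum_S\Tr B_S(y)\leq2^m .
\end{equation}

\subsection{The Study determinant has no smooth square root}

From now on, $f$ denotes the Study determinant on $\HH^{2\times2}\simeq\mathbb{R}^{16}$, which is a quartic form. The next lemma is a local form of the fact that $f$ is not a sum of squares \citep{GT}. We include the short proof.

\begin{lemma}\label{lem:root}
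There is no $C^2$ map $\psi$, from a neighbourhood of $0$ in $\HH^{2\times2}$ to a finite-dimensional Hilbert space, such that $\|\psi(H)\|^2=\gamma f(H)+o(\|H\|^4)$ for some $\gamma>0$.
\end{lemma}

\begin{proof}
Such a map and its differential vanish at $0$, and its second-order Taylor term $q$ satisfies $\|q\|^2=\gamma f$. In particular, $q$ vanishes on singular matrices. View $q$ as a function of the two columns $x,y\in\HH^2$. Since $q(x,0)=q(0,y)=0$, it is $\mathbb{R}$-bilinear. Polarizing $q(x,x\lambda)=0$ gives $q(x,y\lambda)=-q(y,x\lambda)$ for all $\lambda\in\HH$. The case $\lambda=1$ shows that $q$ is antisymmetric, so that $q(x,y\lambda)=q(x\lambda,y)$. Therefore
\[
q(x\rmi\rmj,y)=q(x,y\rmi\rmj)=q(x\rmj,y\rmi)=q(x\rmj\rmi,y)=-q(x\rmi\rmj,y).
\]
Thus $q=0$, which contradicts $f\neq0$.
\end{proof}

\subsection{Exact sampling, with or without rejection}

\begin{theorem}[No exact loaders]\label{thm:exact}
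Let $(n,r)=(8,4)$ and let $m$ be any integer. No interactive protocol with $m$ qubits solves the column task exactly. This holds even if Bob may reject, provided that he accepts with positive probability on every input and that exactness is required conditionally on acceptance.
\end{theorem}

\begin{proof}
Take the input $\sfX(\sfU(Z),\sfU(Z'))$ with $Z,Z'\in\HH^{2\times2}$. The target gives to $S=\{1,2,3,4\}$ the probability $f(Z-Z')/(16\Delta(Z)\Delta(Z'))$. Consider the factorization \eqref{eq:psd} of an exact protocol, and let $B_{\rm acc}$ be the sum of Bob's matrices over the accepting outputs. For every $Z$, the matrix $A=A(Z)$ satisfies
\begin{equation}\label{eq:exact}
16\Delta(Z)\Delta(Z')\Tr\big(AB_S(Z')\big)=f(Z-Z')\Tr\big(AB_{\rm acc}(Z')\big)\quad\text{for all }Z',
\end{equation}
and the last trace is positive.

The equations \eqref{eq:exact} are polynomial in $(Z,A)$, so finitely many of them imply all the others. The solutions $(Z,A)$ with $A\succeq0$ thus form a semialgebraic set, whose fibres over $Z$ are convex cones. We use two standard facts \citep[Chapters 6 and 7]{vdD}: a semialgebraic family of nonempty sets has a semialgebraic section, and a semialgebraic map is $C^2$ on a dense open set. Choose a semialgebraic section $\tilde A(Z)$ that has maximal rank in each fibre. Since $\tilde A(Z)+A(Z)$ is in the fibre, the range of $\tilde A(Z)$ contains that of $A(Z)$. Hence $\Tr(\tilde A(Z)B_{\rm acc}(Z'))>0$ for all $Z,Z'$.

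The map $Z\mapsto\tilde A(Z)^{1/2}$ is semialgebraic, hence $C^2$ near some $Z_0$. By \eqref{eq:exact} with $Z'=Z_0$, the map $\psi(H)=B_S(Z_0)^{1/2}\tilde A(Z_0+H)^{1/2}$ satisfies $\|\psi(H)\|^2=(\gamma+o(1))f(H)$ with $\gamma>0$. This contradicts Lemma~\ref{lem:root}.
\end{proof}

\section{The memory cost of approximate sampling}

Theorem~\ref{thm:exact} leaves open that a few extra qubits could give a small error. We now rule this out.

\begin{theorem}[Approximate loaders]\label{thm:main}
There is a constant $C$ such that, for all large enough $r$ and all $n\geq2r$, every one-way protocol for the column task with error at most $1-1/\log r$ sends at least $r^2/\log^Cr$ qubits. In particular, every loader scheme with this error acts on at least $r^2/\log^Cr$ qubits.
\end{theorem}

\begin{theorem}[Sampling after a rotation]\label{thm:rot}
There is a constant $C$ such that the following holds for the rotation task, for all large enough $n$ and all $2\leq r\leq n/2$.
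\begin{itemize}
\item[(i)] A one-way protocol with error at most $1/\log^Cn$ sends at least $nr/\log^Cn$ qubits.
\item[(ii)] If $r\geq\log^Cn$, the same bound holds for error at most $1-1/\log n$.
\item[(iii)] For every $\eta\in(0,1)$, there is $\delta>0$ such that a one-way protocol with error at most $\delta$ sends at least $(nr)^{1-\eta}$ qubits, once $n$ is large enough in terms of $\eta$.
\item[(iv)] If $r=2$, an interactive protocol with error at most $1/n$ exchanges at least $n^{1/200}/16$ qubits.
\end{itemize}
\end{theorem}

Before turning to the proofs, note that the condition $r\geq2$ is necessary, since a unit vector of $\HH^n\simeq\mathbb{C}^{2n}$ fits in $1+\lceil\log_2n\rceil$ qubits. Note also that $O(nr\log(n/\delta))$ classical bits solve both tasks with error $\delta$; see Appendix~\ref{app:upper}.

The proofs take three steps. We first build inputs for which a sample selects a small window of a large random matrix, with a probability given by $f$. We then design a test that has a negative mean for any accurate sampler. We finally show that this mean cannot be noticeably negative when the memory is small.

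\subsection{Hiding a matrix in a DPP}\label{sec:instance}

Let $\ell$ be an even integer and let $a\geq2\ell$ be a multiple of $\ell$. We consider two shapes. In the \emph{wide} case, $\ell'=\ell$ and $b\geq2\ell$ is a multiple of $\ell$. In the \emph{thin} case, $\ell'=1$ and $b=2$. Set
\[
N=ab,\qquad M=\ell\ell'.
\]
Alice's input is built from a matrix $G\in\HH^{a\times b}$ with entries $\pm1\pm\rmi\pm\rmj\pm\rmk$, that is, from $4N$ signs. We put $Z=G/(2\sqrt N)$, so that $\|Z\|=1$. Bob's input is built from a \emph{tiling} $\calT$. This is a partition of the row indices of $G$ into labelled blocks of size $\ell$, together with a partition of its column indices into labelled blocks of size $\ell'$.

A \emph{window} $Q$ is a choice of two row labels and two column labels. Given $\calT$, it determines a $2\ell\times2\ell'$ submatrix of $G$, made of four tiles. The number of windows is $\binom{a/\ell}2\binom{b/\ell'}2$, which lies between $N^2/(16M^2)$ and $N^2$. A \emph{pattern} $\omega=(Q,\epsilon)$ is a window with a sign attached to each of its rows and columns.

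Let $\sfR_\omega\in\mathbb{R}^{a\times2}$ have as columns the normalized signed indicators of the two row blocks of $\omega$, and define $\sfC_\omega\in\mathbb{R}^{b\times2}$ similarly from the column blocks. Multiply each entry of the window by its row sign and its column sign. Grouping the resulting real coordinates by tile and by quaternionic component gives a point
\[
y_\omega(G)\in(\{\pm1\}^M)^{16}.
\]
For any such point $y$, let $s(y)\in\mathbb{R}^{16}\simeq\HH^{2\times2}$ collect the sums of the sixteen groups. Then
\begin{equation}\label{eq:sums}
\sfR_\omega^\top Z\sfC_\omega=\frac{s(y_\omega(G))}{2\sqrt{NM}}.
\end{equation}

\begin{lemma}[Law of the pattern]\label{lem:pattern}
From $G$ and $\calT$ respectively, Alice and Bob can build inputs
\begin{itemize}
\item[(i)] for the rotation task of size $(a+b)\times b$;
\item[(ii)] in the wide case with $a=b$, for the column task of size $4a\times2a$,
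\end{itemize}
with the following property. Knowing only $\calT$, Bob can map a subset either to a pattern or to a symbol $\bot$, in such a way that under the target law
\begin{equation}\label{eq:pattern}
\PP\big(\omega=(Q,\epsilon)\big)=\kappa(\epsilon)\,\frac{f(\sfR_\omega^\top Z\sfC_\omega)}{\Delta(Z)},
\end{equation}
where $\kappa$ is a fixed probability distribution on signs.
\end{lemma}

\begin{proof}
The first $b$ rows of $\sfU(Z)$ are indexed by the column indices of $G$, and the last $a$ rows by its row indices. The tiling thus partitions the rows of $\sfU(Z)$ into column blocks and row blocks.

(i) Alice takes $\sfU(Z)$. Bob takes $\sfW=\sfW_1\oplus\sfW_2$, where $\sfW_1$ and $\sfW_2$ are real orthogonal matrices having among their rows the normalized indicators of the column blocks and of the row blocks, respectively. The columns of $\sfW\sfU(Z)$ and of $\sfU(\sfW_2Z\sfW_1^\top)$ have the same span. For a window $Q$, start from $\{1,\dots,b\}$, remove the two rows of $\sfW_1$ attached to the column blocks of $Q$, and add the two rows of $\sfW_2$ attached to its row blocks. Bob maps this subset to $Q$ with all signs equal to $+1$, and all subsets not of this form to $\bot$. The corresponding minor is block triangular, which gives \eqref{eq:pattern} with $\kappa$ a point mass.

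(ii) Let $\sfV\in\mathbb{R}^{2a\times a}$ have the following columns. For each column block, take its normalized indicator. For each row block, take an orthonormal basis of the $(\ell-1)$-dimensional space of vectors that are supported on the block and sum to zero. The input is $\sfX(\sfU(Z),\sfV)$, as in \eqref{eq:double}. Its rows are indexed by pairs $(i,\pm)$, where $i$ is a row of $\sfU(Z)$. Bob maps $S$ to $(Q,\epsilon)$ if
\begin{itemize}
\item for each $i$ in the four blocks of $Q$, $S$ contains $(i,\epsilon_i)$ and not $(i,-\epsilon_i)$;
\item $S$ has $\ell+1$ points over every other column block, and $\ell-1$ points over every other row block.
\end{itemize}
These events are disjoint, and all other subsets are mapped to $\bot$.

To compute their probabilities, replace $\sfU(Z)$ by $\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$, which multiplies all Study minors by $\Delta(Z)$. Over a column block outside $Q$, the $\ell+1$ selected rows vanish outside $\ell+1$ columns. Over a row block outside $Q$, the $\ell-1$ columns that come from $\sfV$ vanish outside $\ell-1$ of the selected rows. In both cases, a diagonal block splits off from the minor. It is a maximal minor of a real matrix with $2\ell$ rows and orthonormal columns, so its contribution sums to one over the choice of points in that block. What remains is
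\[
\Sdet\left(\frac1{\sqrt2}\begin{bmatrix}I_{2\ell}&\sfC&0\\Z_Q&0&\sfR^\perp\end{bmatrix}\right)
=2^{-4\ell}\Sdet\begin{bmatrix}-Z_Q\sfC&\sfR^\perp\end{bmatrix}
=2^{-4\ell}f(\sfR^\top Z_Q\sfC).
\]
Here $Z_Q,\sfR,\sfC$ are the restrictions of $Z,\sfR_\omega,\sfC_\omega$ to the window, and $[\sfR\ \sfR^\perp]$ is a real orthogonal matrix. This is \eqref{eq:pattern} with $\kappa$ uniform.
\end{proof}

\subsection{A test for accurate samplers}

We need a robust and discrete version of Lemma~\ref{lem:root}. Its proof is in Appendix~\ref{app:pseudo}.

\begin{lemma}[Pseudo-density]\label{lem:pseudo}
For every large enough even $M$, there is a function $D:(\{\pm1\}^M)^{16}\to[-1,1]$ such that, for uniform $y$,
\[
\EE\big[D(y)f(s(y))\big]\leq-cM^{-8}\qquad\text{and}\qquad\EE\big[D(y)\|g(y)\|^2\big]\geq0
\]
for every vector-valued function $g$ of degree at most $M^{3/4}$.
\end{lemma}

We assume from now on that $M$ is large. To handle large errors, we use the direct sum of $k$ instances from Lemma~\ref{lem:pattern}, whose target is the product of the $k$ targets. We now write $G=(G_1,\dots,G_k)$, $\calT=(\calT_1,\dots,\calT_k)$ and $\omega=(\omega_1,\dots,\omega_k)$. The symbols $\EE_G$ and $\EE_\calT$ always refer to uniform laws. The \emph{hard distribution} draws $\calT$ uniformly and, independently, draws $G$ with density
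\[
\pi(G)=\prod_{i=1}^k\frac{\Delta(Z_i)}{\EE_G\Delta(Z_i)}\leq e^k
\]
with respect to the uniform law.

Set $D_i=D(y_{\omega_i}(G_i))$ if $\omega_i\neq\bot$, and $D_i=0$ otherwise. A \emph{test} is a function of the form
\[
\Phi(G,\calT,\omega)=\frac1k\sum_{i=1}^kD_iw_i,
\]
where $w_i\in[0,1]$ is a function of $(D_l)_{l\neq i}$. For fixed $\calT$ and $\omega$, a test depends on at most $16Mk$ signs of $G$.

\begin{lemma}\label{lem:test}
Run a protocol on the hard distribution, and map its output to $\omega$.
\begin{itemize}
\item[(i)] If $k=1$ and the error is at most $M^{-13}/4$, some test has mean at most $-M^{-13}/2$.
\item[(ii)] If $k=M^{28}$ and the error is at most $1-1/M$, some test has mean at most $-M^{-28}$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider first an exact sampler. The $D_i$ are then independent. The density $\pi$ cancels the denominator in \eqref{eq:pattern}, and $y_\omega(G)$ is uniform when $\omega$ is fixed and $G$ is uniform. By \eqref{eq:sums} and Lemma~\ref{lem:pseudo}, the mean of each $D_i$ is at most
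\[
\frac{N^2}{16M^2}\cdot\frac{-cM^{-8}}{16N^2M^2\,e}\leq-M^{-13}.
\]
The joint law of $(G,\calT,\omega)$ under the protocol is within the error of this ideal law. Taking $\Phi=D_1$ proves (i).

For (ii), let $\bar D=\frac1k\sum_iD_i$ and $w_i=\max(0,-\frac1k\sum_{l\neq i}D_l)$. Each $w_i$ is within $1/k$ of $\max(0,-\bar D)$, so that
\[
\Phi\leq-\max(0,-\bar D)^2+1/k
\]
everywhere. By Chebyshev's inequality, the event $\bar D\leq-M^{-13}/2$ has probability at least $1-4M^{-2}$ under the ideal law. Its probability under the protocol is thus at least $M^{-1}-4M^{-2}$. The mean of $\Phi$ is at most $-M^{-27}/4+2M^{-28}\leq-M^{-28}$.
\end{proof}

\subsection{Small quantum memories fail the test}

Set $j=\lceil\sqrt\ell/16\rceil$. We begin by showing that a fixed monomial rarely has a large degree in a random window.

\begin{lemma}\label{lem:restrict}
Fix a set of at most $L$ signs of $G$, an index $i\leq k$ and a window $Q$. For a uniform tiling, the probability that more than $M^{3/4}$ of these signs lie in the window $Q$ of $G_i$ is at most $(4ML/N)^j$.
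\end{lemma}

\begin{proof}
Mark the entries of $G_i$ that carry one of these signs. On the event in question, the window contains more than $M^{3/4}/4$ marked entries.

In the wide case, a row and a column of the window together contain fewer than $4\ell$ entries. A greedy choice therefore finds $j$ marked entries in distinct rows and distinct columns. Any $j$ such entries all lie in the window with probability at most $(2\ell/a)^j(2\ell/b)^j=(4M/N)^j$.

In the thin case, we find $j$ marked entries in distinct rows, and the corresponding probability is at most $(2\ell/a)^j=(4M/N)^j$. In both cases, a union bound over at most $L^j$ choices concludes.
\end{proof}

The next proposition is the core of the argument. The parameter $\Lambda$ equals $1$ for one-way protocols. This is what allows $j$ to be logarithmic, and the final bound to be nearly linear in $N$.

\begin{proposition}\label{prop:core}
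Let $\mu\geq0$, $\Lambda\geq1$, and let $\sigma$ be a density matrix. Let $\rho(G)$ and $E_\omega(\calT)$ be positive semidefinite matrices such that, for all $G$ and $\calT$,
\[
\rho(G)\preceq e^\mu\sigma,\qquad\sum_\omega E_\omega(\calT)\preceq\Lambda I,
\]
and such that $\EE_G\Tr\rho(G)\leq1$ and $\EE_\calT\sum_\omega E_\omega(\calT)\preceq I$. Suppose that, for some test $\Phi$ and some $\varepsilon\in(0,1]$,
\[
\EE_G\EE_\calT\sum_\omega\Phi(G,\calT,\omega)\Tr\big(\rho(G)E_\omega(\calT)\big)\leq-\varepsilon.
\]
Then
\begin{equation}\label{eq:core}
\mu+2\geq\frac{\varepsilon N}{128M^2k}\left(\frac{\varepsilon^2}{36\Lambda N^2}\right)^{1/j}.
\end{equation}
\end{proposition}

\begin{proof}
Let
\[
t=\left\lfloor\frac N{64M^2k}\left(\frac{\varepsilon^2}{36\Lambda N^2}\right)^{1/j}\right\rfloor,\qquad L=16Mkt.
\]
It suffices to show that $\mu+1\geq\varepsilon t/2$, and we may assume $t\geq1$. Define the Hermitian matrix
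\[
F(G)=\EE_\calT\sum_\omega\Phi(G,\calT,\omega)E_\omega(\calT).
\]
It satisfies $-I\preceq F\preceq I$, it has degree at most $16Mk$, and $\EE_G\Tr(\rho F)\leq-\varepsilon$.

\emph{Step 1: $F$ is almost positive on functions of low degree.} Let $\Psi$ be a matrix-valued function of $G$ of degree at most $L$. We claim that, for the Frobenius inner product,
\begin{equation}\label{eq:almost}
\EE_G\langle\Psi,F\Psi\rangle\geq-\frac\varepsilon2\,\EE_G\|\Psi\|^2.
\end{equation}
Normalize so that $\EE_G\|\Psi\|^2=1$, and fix $i\leq k$. For matrix-valued functions $u,v$ of $(G,\calT,\omega)$, set
\begin{align*}
[u]^2&=\EE_G\EE_\calT\sum_{\omega:\,\omega_i\neq\bot}\langle u,E_\omega u\rangle,\\
q(u,v)&=\EE_G\EE_\calT\sum_{\omega:\,\omega_i\neq\bot}D_iw_i\langle u,E_\omega v\rangle.
\end{align*}
The Cauchy--Schwarz inequality gives $|q(u,v)|\leq[u][v]$. Since $\Psi$ depends neither on $\calT$ nor on $\omega$, we have $[\Psi]\leq1$.

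Given $\calT$ and $\omega$, let $Q$ be the window of $\omega_i$. Split $\Psi=\Psi^{\rm lo}+\Psi^{\rm hi}$, where $\Psi^{\rm hi}=\Psi^{\rm hi}_{\calT,Q}$ collects the monomials that have more than $M^{3/4}$ signs in the window $Q$ of $G_i$. Once all signs outside this window are fixed, $w_i$ is a nonnegative constant, and $E_\omega^{1/2}\Psi^{\rm lo}$ has degree at most $M^{3/4}$ in $y_{\omega_i}(G_i)$. Lemma~\ref{lem:pseudo} then yields $q(\Psi^{\rm lo},\Psi^{\rm lo})\geq0$.

For the other part, group the outcomes $\omega$ according to $Q$. By Parseval's identity, Lemma~\ref{lem:restrict} and the choice of $t$,
\[
[\Psi^{\rm hi}]^2\leq\Lambda\sum_Q\EE_\calT\EE_G\|\Psi^{\rm hi}_{\calT,Q}\|^2\leq\Lambda N^2\left(\frac{4ML}N\right)^j\leq\frac{\varepsilon^2}{36}.
\]
Consequently,
\[
q(\Psi,\Psi)=q(\Psi^{\rm lo},\Psi^{\rm lo})+2\,\mathrm{Re}\,q(\Psi,\Psi^{\rm hi})-q(\Psi^{\rm hi},\Psi^{\rm hi})\geq-\frac\varepsilon3-\frac{\varepsilon^2}{36}\geq-\frac\varepsilon2 .
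\]
Averaging over $i$ proves \eqref{eq:almost}.

\emph{Step 2: comparing moments.} The numbers $m_p=\EE_G\Tr(\sigma(I-F)^p)$ are the moments of a probability measure on $[0,2]$. The function $\Psi=(I-F)^t\sigma^{1/2}$ has degree at most $L$, so \eqref{eq:almost} gives $m_{2t+1}\leq(1+\varepsilon/2)m_{2t}$. By Jensen's inequality, $m_{2t+1}\geq m_{2t}^{1+1/(2t)}$. Hence
\[
m_{2t}\leq(1+\varepsilon/2)^{2t}.
\]
Similarly, the numbers $\EE_G\Tr(\rho(I-F)^p)$ are the moments of a measure on $[0,2]$ of mass at most one. Adding an atom at $1$ turns it into a probability measure with mean at least $1+\varepsilon$. Jensen's inequality and $\rho\preceq e^\mu\sigma$ now give
\[
(1+\varepsilon)^{2t}\leq1+e^\mu m_{2t}\leq2e^\mu(1+\varepsilon/2)^{2t}.
\]
Since $\log\frac{1+\varepsilon}{1+\varepsilon/2}\geq\varepsilon/4$, we obtain $\mu+\log2\geq\varepsilon t/2$.
\end{proof}

\subsection{Proofs of the lower bounds}

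An instance can be padded to a larger size with zero rows, and with columns equal to new coordinate vectors. This only adds points that are never, respectively always, in the sample.

For a one-way protocol, let $\rho(G)$ be $\pi(G)$ times Bob's state, and let $E_\omega(\calT)$ be his measurement followed by the map to $\omega$. By \eqref{eq:dom}, the hypotheses of Proposition~\ref{prop:core} on these matrices hold with
\begin{equation}\label{eq:oneway}
\mu=m\log4+k,\qquad\Lambda=1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the wide case, with $\ell$ the smallest even integer above $\log^2r$, $k=M^{28}$, and $a=b=\ell\lfloor r/(2k\ell)\rfloor$. The direct sum of $k$ instances from Lemma~\ref{lem:pattern}(ii) has $4ka$ rows, and each party holds $ka\leq r/2$ of its columns. Padding to $r$ columns uses $r+2ka\leq n$ rows. Since $M\geq\log r$, Lemma~\ref{lem:test}(ii) provides a test with $\varepsilon=M^{-28}$.

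Now $M$, $k$ and $1/\varepsilon$ are polylogarithmic in $r$, and $r^2/\log^{O(1)}r\leq N\leq r^2$. As $j\geq(\log r)/16$, the last factor in \eqref{eq:core} is bounded below by a positive constant. The result follows from \eqref{eq:core} and \eqref{eq:oneway}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}]
We use Lemma~\ref{lem:pattern}(i) with $a=\ell\lfloor n/(2k\ell)\rfloor$. We take the wide case with $b=\ell\lfloor r/(k\ell)\rfloor$ if $r\geq2k\ell$, and the thin case otherwise. Then $ka\leq n-r$, and $kb\leq r$ in all the cases below, so padding is possible. Moreover $cnr/(k^2\ell)\leq N\leq n^2$.

For (i) and (ii), let $\ell$ be the smallest even integer above $\log^2n$, so that the last factor in \eqref{eq:core} is again bounded below. For (i), take $k=1$ and use Lemma~\ref{lem:test}(i). For (ii), take $k=\ell^{56}$. The assumption on $r$ puts us in the wide case, where $k=M^{28}$, and we use Lemma~\ref{lem:test}(ii).

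For (iii), take $k=1$ and a constant $\ell$ so large that $2/j\leq\eta/2$, and let $\delta=\ell^{-26}/4$. Lemma~\ref{lem:test}(i) and \eqref{eq:core} give $m\log 4+3\geq c_\eta(nr)^{1-\eta/2}$ for some $c_\eta>0$.

For (iv), take $k=1$ and let $\ell$ be the smallest even integer above $n^{1/100}$. We are in the thin case, and Lemma~\ref{lem:test}(i) applies. Consider the factorization \eqref{eq:psd}, with outputs grouped according to $\omega$, and set
\begin{gather*}
\bar B=2^{-m}I+\EE_\calT\sum_\omega B_\omega(\calT),\\
\rho(G)=\tfrac12\pi(G)\bar B^{1/2}A(G)\bar B^{1/2},\qquad E_\omega(\calT)=\bar B^{-1/2}B_\omega(\calT)\bar B^{-1/2}.
\end{gather*}
Since $\Tr(A(G)\bar B)\leq2$, we have $\Tr\rho(G)\leq\pi(G)\leq e$. Proposition~\ref{prop:core} thus applies with $\sigma=2^{-m}I$, $\mu=m+1$, $\Lambda=4^m$ and $\varepsilon=M^{-13}/4$. If $m\leq j$, the last factor in \eqref{eq:core} is bounded below, and we get $j+3\geq cn^{0.85}$. This is false for large $n$. Hence $m>j\geq n^{1/200}/16$.
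\end{proof}

\section{DPPs with post-quantum correlations}\label{sec:bell}

So far, a large enough memory could always imitate a quaternionic DPP approximately. We now describe a setting in which no quantum resource can. Let Alice and Bob choose $4\times4$ quaternionic unitary matrices $\sfW$ and $\sfW'$, and consider
\[
Y\sim\DPP\left(\frac1{\sqrt2}\begin{bmatrix}\sfW\\\sfW'\end{bmatrix}\right).
\]
Alice observes the set $S$ of the first four points that are not in $Y$, and Bob the set $T$ of the last four points that are in $Y$. Multiplying the matrix on the right by $\sfW^*$ shows that
\begin{equation}\label{eq:bell}
p(S,T\,|\,\sfW,\sfW')=\frac1{16}\Sdet\big((\sfW'\sfW^*)_{TS}\big)
\end{equation}
if $|S|=|T|$, and that the probability is zero otherwise. By \eqref{eq:CB}, both marginals are uniform, so neither party can signal to the other.

A \emph{quantum strategy} consists of a unit vector $\psi$ in a possibly infinite-dimensional Hilbert space, and of measurements $(A^{\sfW}_S)_S$ and $(B^{\sfW'}_T)_T$, where Alice's operators commute with Bob's. Its correlations are the numbers $\langle\psi,A_S^{\sfW}B_T^{\sfW'}\psi\rangle$. If only complex unitaries are allowed, four free fermions in eight modes realize \eqref{eq:bell}.

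\begin{theorem}\label{thm:bell}
There are a finite set $\mathcal{W}$ of quaternionic unitaries and $\delta>0$ such that the correlations of every quantum strategy differ from \eqref{eq:bell} by at least $\delta$, for some $\sfW,\sfW'\in\mathcal{W}$ and some $S,T$.
\end{theorem}

\begin{proof}
The correlations of quantum strategies are given by the states of one unital $C^*$-algebra, the universal one generated by the measurement operators. They thus form a compact set for pointwise convergence, and it suffices to show that no strategy realizes \eqref{eq:bell} exactly for all $\sfW,\sfW'$.

Suppose that one does. We first use a standard argument for synchronous correlations \citep{PSSTW}. When $\sfW=\sfW'$, the two outcomes agree. For $S\neq T$, the positive operator $A^{\sfW}_SB^{\sfW}_T$ therefore annihilates $\psi$. Summing over $T$ or over $S$ gives $A^{\sfW}_S\psi=A_S^{\sfW}B_S^{\sfW}\psi=B^{\sfW}_S\psi$. It follows that $(A^{\sfW}_S)^2\psi=A^{\sfW}_S\psi$, and likewise for $B^{\sfW}_S$.

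Fix $S=\{1,2\}$ and let $\xi(\sfW)=A_S^{\sfW}\psi$. The inner product $\langle\xi(\sfW),\xi(\sfW')\rangle=p(S,S\,|\,\sfW,\sfW')$ is a polynomial in the entries of $\sfW$ and $\sfW'$. Hence the vectors $\xi(\sfW)$ span a finite-dimensional space and depend smoothly on $\sfW$. Moreover,
\[
\|B_S^I\xi(\sfW)\|^2=\big\langle(A_S^{\sfW})^2\psi,(B_S^I)^2\psi\big\rangle=p(S,S\,|\,\sfW,I)=\frac1{16}f(\sfW_{SS}).
\]
Now take
\[
\sfW=\exp\left(\begin{bmatrix}0&H\\-H^*&0\end{bmatrix}\right)\begin{bmatrix}0&I_2\\I_2&0\end{bmatrix},\qquad H\in\HH^{2\times2}.
\]
Then $\sfW_{SS}=H+O(\|H\|^3)$, and the map $H\mapsto B_S^I\xi(\sfW)$ contradicts Lemma~\ref{lem:root}.
\end{proof}

\section{Conclusion}

Real, complex and quaternionic DPPs share their probabilistic theory, but only the first two can be loaded into a small quantum memory. Over the quaternions, exact loaders do not exist. Approximate one-pass loaders for $2r\times r$ matrices need as many qubits as a classical description needs bits, up to logarithmic factors. This answers the quaternionic part of the question of \citet{FB}.

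Several problems remain. Theorem~\ref{thm:main} concerns a single pass, and we do not know whether a few passes allow approximate sampling with a nearly linear number of qubits. Our logarithmic factors have large exponents, so the bounds are asymptotic. Finally, \citet{FB} also ask for loaders for the multideterminantal measures of \citet{Kenyon25}, which we have not addressed. Our proofs suggest looking at whether the probabilities of these measures have smooth square roots near their zeros.

\appendix

\section{Useful technical results}

\subsection{Proof of Lemma~\ref{lem:pseudo}}\label{app:pseudo}

Let $\Sigma$ be the convex cone of the functions $\|g\|^2$, where $g$ is vector-valued of degree at most $d=M^{3/4}$. We show that the $L^1$ distance from $f\circ s$ to $\Sigma$ is at least $cM^{-8}$ for all large even $M$. The duality between $L^1$ and $L^\infty$ then provides $D$.

Suppose, on the contrary, that along a sequence of even $M\to\infty$ there are functions $g$ of degree at most $d$ with
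\[
\EE\big|\|g\|^2-f\circ s\big|=o(M^{-8}).
\]
Then $\EE\|g\|^2=O(M^2)$. For $u\in\mathbb{Z}^{16}$, let $p(u)=\PP(s(y)=2u)$. The probability $p(0)$ is of order $M^{-8}$, and $p(u)/p(0)\to1$ for fixed $u$. Hence
\begin{equation}\label{eq:slices}
\frac{\EE\big[\|g\|^2\mathbf{1}_{s=2u}\big]}{p(0)}\longrightarrow f(2u)=16f(u).
\end{equation}
We shall write the left-hand side as $\|\psi(u)\|^2$ for a map $\psi$ that is almost polynomial.

\paragraph{Passing to angles.}
Attach an angle $\phi_l$ to each of the $16M$ signs, and set
\[
\hat g(\phi)=2^{-8M}\sum_yg(y)\exp\Big(\rmi\sum_l\tfrac{1+y_l}2\,\phi_l\Big).
\]
The map $g\mapsto\hat g$ is an isometry into $L^2$ of the torus with its uniform probability measure. We denote the norm of this space by $\|\cdot\|_2$. For $u\in\mathbb{Z}^{16}$, let $P_u$ be the orthogonal projector onto the functions that, for each group $\alpha\in\{1,\dots,16\}$, are multiplied by $e^{\rmi(u_\alpha+M/2)\theta}$ when all angles of that group are shifted by $\theta$. Then $P_u\hat g$ is the transform of $g\mathbf{1}_{s=2u}$.

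Define, almost everywhere,
\[
z_\alpha(\phi)=\frac{\sum_{l\in\alpha}e^{\rmi\phi_l}}{\big|\sum_{l\in\alpha}e^{\rmi\phi_l}\big|},\qquad
\psi(u)=p(0)^{-1/2}\Big(\prod_\alpha z_\alpha^{-u_\alpha}\Big)P_u\hat g .
\]
As $|z_\alpha|=1$, the quantity $\|\psi(u)\|_2^2$ is the left-hand side of \eqref{eq:slices}. Shifting the angles of group $\alpha$ by $\theta$ multiplies $z_\alpha$ by $e^{\rmi\theta}$, so that $z_\alpha^{-1}P_{u+e_\alpha}=P_uz_\alpha^{-1}$. If $\nabla_\alpha$ is the forward difference in $u_\alpha$, it follows that
\begin{equation}\label{eq:diff}
\|\nabla_\alpha^{51}\psi(u)\|_2=p(0)^{-1/2}\big\|P_u(z_\alpha^{-1}-1)^{51}\hat g\big\|_2\leq CM^4\big\|(z_\alpha-1)^{51}\hat g\big\|_2 .
\end{equation}

\paragraph{Low degree forces $z_\alpha$ to be close to one.}
Let $\mathcal{B}$ be the set where $|z_\alpha-1|>M^{-1/10}$. If $h$ is a monomial of degree at most $d$, then $|\hat h|^2=\prod_l(1\pm\cos\phi_l)$, with at most $d$ minus signs. Under this probability density, the variables $e^{\rmi\phi_l}$ are independent, with means $\pm1/2$. The sum $\sum_{l\in\alpha}e^{\rmi\phi_l}$ thus has a real mean of at least $M/2-d\geq M/4$. On $\mathcal{B}$, it deviates from this mean by at least $M^{9/10}/8$. Hoeffding's inequality gives
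\[
\|\mathbf{1}_{\mathcal{B}}\hat h\|_2^2\leq4e^{-cM^{4/5}}.
\]
There are at most $(16M+1)^d$ such monomials. By the Cauchy--Schwarz inequality,
\[
\|\mathbf{1}_{\mathcal{B}}\hat g\|_2^2\leq4(16M+1)^de^{-cM^{4/5}}\|\hat g\|_2^2,
\]
and the prefactor decays faster than any power of $M$. For large $M$, we deduce that
\[
\big\|(z_\alpha-1)^{51}\hat g\big\|_2\leq2M^{-5.1}\|\hat g\|_2=O(M^{-4.1}).
\]
The differences in \eqref{eq:diff} therefore tend to zero.

\paragraph{Passing to the limit.}
Let $\Omega=\{0,\dots,100\}^{16}$. The vectors $(\psi(u))_{u\in\Omega}$ are bounded by \eqref{eq:slices}, and their span embeds isometrically in $\mathbb{C}^{|\Omega|}$. Along a subsequence, they converge to a map $\psi_\infty:\Omega\to\mathbb{C}^{|\Omega|}$ whose differences of order $51$ vanish in every coordinate direction. By Newton's interpolation formula, $\psi_\infty$ extends to a polynomial map on $\mathbb{R}^{16}$ of degree at most $50$ in each variable. The polynomials $\|\psi_\infty\|^2$ and $16f$ have degree at most $100$ in each variable and agree on $\Omega$, so they are equal. This contradicts Lemma~\ref{lem:root}. \qed

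\subsection{A classical description suffices}\label{app:upper}

Let $A$ be an anti-Hermitian quaternionic matrix, and let $p_S(t)=\Sdet((e^{tA}\sfX)_{S:})$. If $A$ is diagonal, then $p_S$ is constant. Suppose next that the only nonzero entries of $A$ are $A_{il}$ and $A_{li}$, of modulus one. Then $p_S$ is constant unless $S$ contains exactly one of $i$ and $l$. In that case, let $S'$ be obtained from $S$ by exchanging $i$ and $l$. The Study determinant is a nonnegative quadratic form in each row, so that
\[
|p_S'(0)|\leq2\sqrt{p_S(0)p_{S'}(0)}\leq p_S(0)+p_{S'}(0).
\]
The derivative is linear in $A$. For a general $A$, and at any $t$, we thus have $\sum_S|p_S'(t)|\leq\sum_{i\neq l}|A_{il}|$.

Rounding the entries of $\sfX$ to a small precision $\eta$ replaces its span by that of $e^A\sfX$, for some anti-Hermitian $A$ with $\|A\|\leq n^{O(1)}\eta$. Hence $O(\log(n/\delta))$ bits per entry determine $\DPP(\sfW\sfX)$ within total variation distance $\delta$, for every $\sfW$.

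\end{document}
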